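# Zap Q-Learning When the Projected Bellman Equation Has No Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized Zap Q-learning remains well defined when the projected Bellman equation has no solution. This paper determines its asymptotics at a minimizer of the residual where the residual is non-zero and two actions tie. The analysis allows nonlinear function approximation and Markovian data. With step-size $1/n$ for the parameter and $n^{-\rho}$ for the Jacobian estimate, a non-degenerate minimizer of this kind attracts the algorithm. Under an eigenvalue condition, two limit theorems follow:

(i) The Jacobian estimate oscillates about a singular matrix with amplitude $n^{-\rho/4}$, while the gap between the two action values has order $n^{-(1-\rho/2)}$. Their joint empirical distribution converges to an explicit non-Gaussian law.

(ii) The oscillation produces a bias that dominates the sampling error. The scaled error $n^{\rho/2}(\theta_n-\theta^\circ)$ converges almost surely to an explicit deterministic vector. When this vector is non-zero there is no $\sqrt n$ Central Limit Theorem, and the best exponent for the residual is $\rho=2/3$.

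In a two-dimensional example, these conclusions hold with probability one from every initial condition.

**Keywords:** Reinforcement learning, Q-learning, Two time-scale stochastic approximation, Averaging

## 1 Introduction

Q-learning with function approximation seeks a root of a mean field $\bar f(\theta)=\mathsf E[f(\theta,\Phi)]$. Under a fixed training policy this *projected Bellman equation* may have no solution, even for a linear basis [16]. An algorithm may therefore be run on a problem that has no root.

Chen, Devraj, Bušić and Meyn [1] proposed the following regularized form of the Zap algorithm of [4]:
$$
\begin{aligned}
\hat A_{n+1}&=\hat A_n+\gamma_{n+1}\big[\partial_\theta f(\theta_n,\Phi_{n+1})-\hat A_n\big],\\
\theta_{n+1}&=\theta_n+\alpha_{n+1}G(\hat A_{n+1})f(\theta_n,\Phi_{n+1}),\qquad G(A)=-[\varepsilon I+A^\top A]^{-1}A^\top .
\end{aligned}\tag{1}
$$
Here $\varepsilon>0$, $\alpha_n=1/n$ and $\gamma_n=n^{-\rho}$, with $\frac12<\rho<1$. The associated ODE decreases $\|\bar f\|$ whether or not there is a root.

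A stationary point of $\|\bar f\|^2$ that is not a root satisfies $A^\top\bar f=0$ for a square Jacobian $A$, which must then be singular. For a linear basis there is one Jacobian for each deterministic policy. If these are non-singular, as assumed for GQ-learning in [14], then $A$ must be a *mixture* of Jacobians, and the greedy policy must have a tie. Algorithm (1) only evaluates deterministic policies. How does it produce this mixture, and at what cost in accuracy?

It does so by oscillating. Let $y$ be $n$ times the gap between the tied action values, and let $p+q$ be the weight that $\hat A_n$ gives to the first action, where $p$ is the weight in the singular mixture. As motivation only, the pair resembles a lightly damped oscillator with a wedge-shaped potential:
$$
dy=-aq\,dn+\sigma\,d\mathsf B,\qquad dq=\gamma_n\big(\mathbb 1\{y>0\}-p-q\big)\,dn, \tag{2}
$$
where $\mathsf B$ is Brownian motion. Noise supplies energy through the local time at $y=0$. Damping balances this supply when $q$ has order $\gamma_n^{1/4}$, far above the usual order $\gamma_n^{1/2}$ of a fast iterate.

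The contributions are as follows.

(i) Theorem 2.2 establishes local attraction, identifies the limit law of the oscillation, and gives the almost sure limit of $n^{\rho/2}(\theta_n-\theta^\circ)$ with its constant. It applies to (1) without modification. The frequency of policy switches is bounded in the proof rather than assumed small.

(ii) Proposition 2.3 gives a condition on $\varepsilon$ under which the algorithm returns to the stationary set from every initial condition, with no boundedness assumption. It yields an example in which the limit theorems hold with probability one.

**Literature review.** The convergence theorem in the conference version [2] of [1] assumes that $A^\top\bar f\ne0$ away from the roots, for every generalized Jacobian $A$. This excludes the present setting. The covariance calculations in [1, 2, 4] also take place at a root. Finite-time bounds for Greedy-GQ concern stationarity of a smooth objective, defined for example by a soft-max policy [19]. Stationary points and sliding attractors on policy boundaries are studied for other algorithms in [7, 13]. To our knowledge, no rate or limit law is available for (1) at a non-root.

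The closest statistical results are of three kinds.

- Davis, Drusvyatskiy and Jiang [3] prove a $\sqrt n$ Central Limit Theorem for averaged first-order methods at non-smooth solutions with similar geometry. Theorem 2.2 shows that this conclusion fails for Zap.
- Han, Li and Zhang [9] and Sarkar and Aggarwal [18] show that a slow iterate can lose its rate when its drift is insufficiently smooth in the fast variable. In (1) that dependence is analytic, and the loss comes from the unusually large fast error.
- Zhang and Xie [20] find a $\sqrt\alpha$ bias for constant step-size Q-learning with tied optimal actions. In their setting the Bellman equation has a solution.

The proof uses several classical ideas: Poisson's equation [17], perturbed test functions [10], averaging over Hamiltonian orbits [5], the position–velocity cross term in Lyapunov functions [15], and identification of empirical limits by test functions [11]. The energy in Proposition 2.3 is modeled on that of the heavy ball method [6, 12].

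## 2 Zap Q-Learning Without a Root

### 2.1 Minimizers on a Tie

The state and action spaces are finite, and $Q^\theta(x,u)$ is $C^3$ in $\theta\in\mathbb R^d$. The data $\{\Phi_n\}$ form an irreducible Markov chain on a set of triples $\Phi=(x,u,x')$. This covers a trajectory under a fixed policy, as well as i.i.d. sampling. As in [1],
$$
f(\theta,\Phi)=\zeta(x,u)\big[r(x,u)+\beta\max_{u'}Q^\theta(x',u')-Q^\theta(x,u)\big]. \tag{3}
$$
The derivative in (1) is taken at a greedy action, with ties broken by a fixed rule. Bars denote steady-state means, and $\mathcal F_n$ is the history up to time $n$. Zap GQ-learning with a fixed weighting matrix is included, on multiplying $\zeta$ by the square root of that matrix.

Fix $\theta^\circ$ with $f_\circ:=\bar f(\theta^\circ)\neq0$.

**Assumption M1:** At $\theta^\circ$ the greedy action is unique except at one state $x^\circ$, where exactly two actions $u^0,u^1$ are greedy. The gap $g(\theta)=Q^\theta(x^\circ,u^1)-Q^\theta(x^\circ,u^0)$ satisfies $e:=\nabla g(\theta^\circ)\ne0$.

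For $p\in(0,1)$, let $W(y)=\max(y,0)-py$ and $w(\Phi)=\beta\zeta(x,u)\mathbb 1\{x'=x^\circ\}$. Near $\theta^\circ$,
$$
f(\theta,\Phi)=F(\theta,\Phi)+w(\Phi)W(g(\theta)). \tag{4}
$$
The $C^3$ function $F$ is (3) with the maximum replaced by the value of the $\theta^\circ$-greedy policy that plays $u^1$ with probability $p$. Put $A_\circ=\partial\bar F(\theta^\circ)$, and let the columns of $B$ be an orthonormal basis of $e^\perp$.

**Assumption M2:** For some $p\in(0,1)$,
$$
A_\circ^\top f_\circ=0,\qquad c:=\bar w^\top f_\circ>0,\qquad S:=B^\top\nabla^2\big(\tfrac12\|\bar F\|^2\big)(\theta^\circ)B>0 .
$$

Thus $\|\bar f\|^2$ grows linearly across the tie and quadratically along it. Let $\Sigma_\Delta=\lim n^{-1}\mathrm{Cov}\big(\sum_{k\le n}f(\theta^\circ,\Phi_k)\big)$.

**Assumption M3:** The noise crosses the tie: $\sigma^2:=e^\top G(A_\circ)\Sigma_\Delta G(A_\circ)^\top e>0$.

For a linear basis, M2 follows from minimality and the non-singularity assumption of [14].

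**Proposition 2.1.** *Let $Q^\theta$ be linear in $\theta$, and let the Jacobian of every affine piece of $\bar f$ be non-singular. Suppose that $\theta^\circ$ is a local minimizer of $\|\bar f\|$ and not a root. Then the greedy policy has a tie at $\theta^\circ$. If M1 holds, so does M2.*

*Proof.* Without a tie, a non-singular Jacobian would satisfy $A^\top f_\circ=0$. Under M1 the two Jacobians are $A^0$ and $A^0+\bar we^\top$. The derivative of $\frac12\|\bar f\|^2$ in direction $v$ is $f_\circ^\top A^0v+c\max(e^\top v,0)$. It is non-negative for all $v$, so $(A^0)^\top f_\circ=-\mu e$ with $0\le\mu\le c$. Non-singularity excludes both equalities. Take $p=\mu/c$. Then $A_\circ^\top f_\circ=0$ and $S=(A^0B)^\top A^0B>0$. $\square$

### 2.2 Oscillation and Bias

Define
$$
\begin{gathered}
K=[\varepsilon I+A_\circ^\top A_\circ]^{-1},\qquad M=B^\top K^{-1}B,\qquad a=c\,e^\top Ke,\\
\nu=p(1-p),\qquad \kappa=\sigma\sqrt{\frac{2\nu}{3}}\;\frac{\Gamma(5/4)}{\Gamma(3/4)},
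\end{gathered}\tag{5}
$$
and the scaled variables
$$
Y_n=n^{1-\rho/2}g(\theta_n),\qquad P_n=n^{\rho/4}\,\frac{\bar w^\top(\hat A_n-A_\circ)e}{\|\bar w\|^2\|e\|^2}.
$$
Let $\Omega_\circ$ be the event that $(\theta^\circ,A_\circ)$ is a limit point of $(\theta_n,\hat A_n)$.

**Theorem 2.2.** *Suppose that M1–M3 hold.*

*(i) For every $\varepsilon>0$ there is a neighborhood $\mathcal O$ of $(\theta^\circ,A_\circ)$ such that, for all large $m$,*
$$
\mathsf P\{(\theta_n,\hat A_n)\to(\theta^\circ,A_\circ)\mid\mathcal F_m\}\ge1-m^{-2}\quad\text{on }\{(\theta_m,\hat A_m)\in\mathcal O\}.
$$
*This convergence holds almost surely on $\Omega_\circ$.*

*If also $S>\frac\rho2M$, then the following hold almost surely on $\Omega_\circ$.*

*(ii) We have $n^{\rho/4}(\hat A_n-A_\circ)-P_n\bar we^\top\to0$. The empirical measures $n^{-1}\sum_{k\le n}\delta_{(Y_k,P_k)}$ converge weakly to the law with density proportional to*
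$$
\exp\Big(-\frac{2}{3\sigma^2\nu}\big[W(Y)+\tfrac12aP^2\big]^2\Big). \tag{6}
$$

*(iii) The parameter error satisfies*
$$
\lim_{n\to\infty}n^{\rho/2}(\theta_n-\theta^\circ)=b:=\kappa\,B\big[S-\tfrac\rho2M\big]^{-1}B^\top A_\circ^\top\bar w . \tag{7}
$$

Appendices A–C contain the proof.

**Implications of Theorem 2.2 for algorithm design.** The greedy policy never settles: by (6), it selects $u^1$ a fraction $p$ of the time. The bias $b$ vanishes only if $B^\top A_\circ^\top\bar w=0$. Suppose that $b\neq0$.

I. *The eigenvalue test is not sufficient.* The linearization along the tie is $-SM^{-1}$, so the test of [1] for a $1/n$ mean-square error would read $S>\frac12M$. Even when it passes, Fatou's lemma gives
$$
\liminf_{n\to\infty} n^\rho\,\mathsf E\|\theta_n-\theta^\circ\|^2\ge\|b\|^2\,\mathsf P(\Omega_\circ).
$$

II. *Averaging does not help.* The average $n^{-1}\sum_{k\le n}\theta_k$ satisfies (7) with the larger limit $b/(1-\rho/2)$.

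III. *There is a best step-size exponent.* By (4) and (7),
$$
\|\bar f(\theta_n)\|^2-\|f_\circ\|^2=(2c+o(1))\,W(Y_n)\,n^{-(1-\rho/2)}+\big(b^\top BSB^\top b+o(1)\big)\,n^{-\rho}. \tag{8}
$$
The two terms balance at $\rho=2/3$, where the excess has order $n^{-2/3}$.

The theorem does not cover minimizers with several simultaneous ties. Part (ii) concerns empirical measures, and makes no claim about the law at a fixed time.

### 2.3 Global Behavior and an Example

Let $Q^\theta=\theta^\top\psi$. For a deterministic policy $\phi$, put $A_\phi=\mathsf E[\zeta(x,u)\{\beta\psi(x',\phi(x'))-\psi(x,u)\}^\top]$. Let $\mathcal A(\theta)$ be the convex hull of the matrices $A_\phi$ with $\phi$ greedy at $\theta$. Call $(\theta,A)$ *stationary* if $A\in\mathcal A(\theta)$ and $A^\top\bar f(\theta)=0$.

**Proposition 2.3.** *Suppose that the basis is linear, the data are i.i.d., $\|\bar f\|$ is coercive, and*
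$$
\varepsilon\|v\|^2+(A_\phi v)^\top A_{\phi'}v>0\qquad\text{for all }\phi,\phi'\text{ and }v\ne0. \tag{9}
$$
*Then from every initial condition, $(\theta_n,\hat A_n)$ almost surely has a stationary limit point.*

See Appendix D for the proof. By polarization, (9) holds for a given pair of policies whenever $\varepsilon>\frac14\|A_\phi-A_{\phi'}\|^2$.

**Example.** Take one state, three actions sampled independently and uniformly, $\beta=0.9$, $\varepsilon=4$, $\zeta=\psi$, and
$$
\psi(1)=(2,2),\quad\psi(2)=(2,-1),\quad\psi(3)=(-1,2),\qquad r=(2,5,-1).
$$
Then $\bar w=(0.9,0.9)$, $A_u=-3I+\bar w\psi(u)^\top$, and $\bar f(\theta)=(5,-1)+A_u\theta$ for greedy $u$. Each $A_u$ is non-singular, so $\|\bar f\|$ is coercive.

At $\theta^\circ=(5/3,0)$ the actions $u^1=1$ and $u^0=2$ tie, and
$$
e=(0,3),\quad f_\circ=(3,2),\quad p=\tfrac79,\quad c=4.5,\quad A_\circ=\begin{pmatrix}-1.2&1.2\\1.8&-1.8\end{pmatrix},\quad S=4.68,\quad M=8.68 .
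$$
There is no root, because $f_\circ^\top\bar f(\theta)=13+cW(g(\theta))\ge13$ for all $\theta$. In particular $\|A_u^\top\bar f(\theta)\|$ is bounded away from zero. The conclusion $A^\top\bar f\to0$ in [1, Theorem 2.2] must therefore be read with mixtures of Jacobians.

Take $B=(1,0)^\top$. The three values of $(A_\circ B)^\top f(\theta^\circ,\cdot)$ are $2$, $-19.6$ and $17.6$, which gives $\sigma=3\sqrt{232.64}/13.36$. Hence M1–M3 hold, and $S>\frac12M$.

Condition (9) holds for the pairs $\{1,2\}$ and $\{1,3\}$, since $\frac14\|A_1-A_u\|^2=3.645$ for $u=2,3$. It holds for $\{2,3\}$, since the symmetric part of $A_2^\top A_3$ has diagonal entries $3.06$ and off-diagonal entries $1.35$.

It remains to list the stationary pairs. Write $A=-3I+\bar w\bar\psi^\top$, where $\bar\psi$ is a mixture of greedy features. Stationarity forces $\bar f(\theta)$ to be parallel to $\bar\psi$, and $\bar w^\top\bar\psi=3$. So action 1 has weight $7/9$, and there are three cases.

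- If all actions tie, then $\theta=0$. The vector $(5,-1)$ is not parallel to $\bar\psi$, whose entries are positive.
- If only 1 and 3 tie, then $\theta=(0,t)$ with $t>0$. The second entry of $A^\top\bar f$ is $10.2+4.68t\ne0$.
- If only 1 and 2 tie, then $\theta=(t,0)$. The first entry of $A^\top\bar f$ is $4.68t-7.8$, so $\theta=\theta^\circ$ and $A=A_\circ$.

Proposition 2.3 gives $\mathsf P(\Omega_\circ)=1$. For every $\rho\in(\frac12,1)$ and every initial condition,
$$
n^{\rho/2}(\theta_n-\theta^\circ)\to\Big(\frac{0.54\,\kappa}{4.68-4.34\rho},\,0\Big)\quad\text{a.s.},\qquad\kappa\approx0.860 .
$$

# Appendix

## A Local Dynamics

Write $\Delta Z_n=Z_{n+1}-Z_n$ and $\omega_n=\alpha_n/\gamma_n$. The positive constants $C$ and $\delta$ may change from line to line. So may $\mathsf m_{n+1}$, which denotes a uniformly bounded martingale difference. The symbol $\tilde O$ hides powers of $\log n$.

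### A.1 Noise and Poisson's equation

For each function $k$ of $\Phi$, Poisson's equation provides a function $\check k$ such that
$$
k(\Phi_{n+1})=\bar k+\mathsf m_{n+1}+\check k(\Phi_n)-\check k(\Phi_{n+1}). \tag{10}
$$
Both $\check k$ and the martingale difference are linear in $k$.

Fix a large time $m$ at which $(\theta_m,\hat A_m)$ is close to $(\theta^\circ,A_\circ)$. For $n\ge m$ define
$$
\begin{gathered}
\vartheta_n=\theta_n-\theta^\circ+\alpha_nG(\hat A_n)\check f(\theta_n,\Phi_n),\qquad g_n=g(\theta^\circ+\vartheta_n),\qquad e_n=\nabla g(\theta^\circ+\vartheta_n),\\
y_n=ng_n,\qquad s_n=\mathbb 1\{y_n>0\}-p,\qquad \Delta q_n=\gamma_n(s_n-q_n),\quad q_m=0,\\
N_n=\hat A_n-A_\circ-q_n\bar we^\top+\gamma_n\big[\partial\check F(\theta_n,\Phi_n)+s_n\check w(\Phi_n)e_n^\top\big].
\end{gathered}
$$
Note that $q_n\in[-p,1-p]$. Let $r_n=\|\vartheta_n\|+\|N_n\|$, and let $\tau$ be the first $n\ge m$ at which $r_n$ exceeds a small number $\bar r$. Up to time $\tau$, the matrix $\hat A_n$ is bounded, (4) applies, and $r_n\le2\bar r$. All recursions below are for $m\le n<\tau$. Until the end of Lemma B.2, constants are independent of $m$ and $\bar r$.

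Choose $C_0$ larger than both $|\Delta y_n|$ and $|y_n-ng(\theta_n)|$ for all such $n$, and put $I_n=\mathbb 1\{|y_n|\le C_0\}$. When $I_n=0$, we have $s_{n+1}=s_n$, and the sign of $y_n$ identifies the greedy action. Finally set
$$
D_n=G(\hat A_n)\bar f(\theta_n),\qquad v_n=-e_n^\top D_n-g_n .
$$
Then $\Delta v_n=O(\gamma_n)$. Since $G(A_\circ)f_\circ=0$, also $D_n=O(|q_n|+r_n+\gamma_n)$.

**Lemma A.1.** *There are a bounded martingale difference $\eta_{n+1}$ and a bounded adapted sequence $\chi_n$ such that*
$$\Delta\vartheta_n=\alpha_n[D_n+\mathsf m_{n+1}+O(\gamma_n)],\tag{11a}$$
$$\Delta N_n=\gamma_n\big[-N_n+\partial\bar F(\theta^\circ+\vartheta_n)-A_\circ+s_n\bar w(e_n-e)^\top+\mathsf m_{n+1}+O(I_n)e_n^\top+O(\gamma_n)\big],\tag{11b}$$
$$\Delta y_n=-v_n+\eta_{n+1}+O(\gamma_n),\tag{11c}$$
$$\eta_{n+1}^2=\sigma^2+\mathsf m_{n+1}-\Delta\chi_n+O(|q_n|+r_n+\gamma_n).\tag{11d}$$
*Here $O(I_n)e_n^\top$ is a column vector of norm $O(I_n)$ times $e_n^\top$.*

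*Proof.* We have $G(\hat A_{n+1})=G(\hat A_n)+O(\gamma_n)$. By (4), the sampled Jacobian equals
$$
\partial F(\theta_n,\Phi_{n+1})+s_nw(\Phi_{n+1})e_n^\top+O(I_n)e_n^\top+O(\alpha_n).
$$
Apply (10) with $\theta_n$, $\hat A_n$, $e_n$ and $s_n$ frozen. The corrections in $\vartheta_n$ and $N_n$ cancel the telescoping terms. Updating the frozen quantities and the step-sizes costs $O(\gamma_n)$ inside the brackets, except that updating $s_n$ costs $O(I_n)e_n^\top$. This proves (11a) and (11b).

Taylor expansion in $\Delta y_n=g_{n+1}+n\Delta g_n$ gives (11c). Up to $O(|q_n|+r_n+\gamma_n)$, the variable $\eta_{n+1}$ is the martingale part of $e^\top G(A_\circ)f(\theta^\circ,\Phi_{n+1})$. The conditional variance of that martingale part is a function of $\Phi_n$ with mean $\sigma^2$. A second use of (10) gives (11d). $\square$

### A.2 The energy

Define the $C^2$ functions
$$
V(q,N,\vartheta)=-\nabla g(\theta^\circ+\vartheta)^\top G(A_\circ+q\bar we^\top+N)\bar F(\theta^\circ+\vartheta),\qquad T(q,N,\vartheta)=\int_0^qV(q',N,\vartheta)\,dq' .
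$$
Then $v_n=V(q_n,N_n,\vartheta_n)+O(|g_n|+\gamma_n)$. The matrix $A_q=A_\circ+q\bar we^\top$ satisfies $A_q^\top f_\circ=cqe$, so
$$
V_0(q):=V(q,0,0)=cq\,e^\top[\varepsilon I+A_q^\top A_q]^{-1}e .
$$
Consequently, for $|q|\le1$,
$$
qV_0(q)\ge\delta q^2,\qquad V_0(q)=aq+O(q^2),\qquad v_n=V_0(q_n)+O(r_n+\gamma_n). \tag{12}
$$
The energy, the local time increment, and a common remainder are
$$
\begin{gathered}
h_n=W(y_n)+\gamma_n^{-1}T(q_n,N_n,\vartheta_n),\qquad \ell_n=\Delta W(y_n)-s_n\Delta y_n\in[0,CI_n],\\
\mathcal R_n=\gamma_n+|g_n|+(|q_n|+r_n)(r_n+I_n)+\omega_nq_n^2 .
\end{gathered}
$$
Also put $\delta_0=\frac12\min(p,1-p)$, $J_n=h_n-\delta_0y_nq_n$ and $E_n=\gamma_n|y_n|+q_n^2$.

**Lemma A.2.** *For small $\bar r$ and large $m$,*
$$\Delta h_n=\ell_n-q_nV_0(q_n)+s_n\eta_{n+1}+|q_n|\mathsf m_{n+1}+O(\mathcal R_n),\tag{13}$$
$$\delta E_n-Cr_n^2\le\gamma_nJ_n\le C(E_n+r_n^2),\tag{14}$$
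$$\Delta J_n\le-\delta(E_n\wedge1)+C(I_n+r_n^2+\gamma_n)+\mathsf m_{n+1}.\tag{15}$$

*Proof.* The derivatives of $T$ in $N$ and $\vartheta$ are $O(|q|)$, and $T=O(q_n^2+|q_n|r_n)$ along the trajectory. Lemma A.1 and Taylor expansion give
$$
\begin{aligned}
\Delta(T/\gamma_n)&=(s_n-q_n)V+|q_n|\mathsf m_{n+1}+O(\mathcal R_n),\\
\Delta W(y_n)&=\ell_n-s_nV+s_n\eta_{n+1}+O(\mathcal R_n).
\end{aligned}
$$
The terms $s_nV$ cancel, which proves (13). The bounds (14) follow from (12) and $W(y)\ge2\delta_0|y|$.

Next,
$$
\Delta(y_nq_n)=-q_nV_0(q_n)+\gamma_ny_n(s_n-q_n)+q_n\eta_{n+1}+O(\mathcal R_n).
$$
The product $y_n(s_n-q_n)$ is non-negative, and it is at least $\delta_0|y_n|$ when $|q_n|\le\delta_0$. Therefore
$$
(1-\delta_0)q_nV_0(q_n)+\delta_0\gamma_ny_n(s_n-q_n)\ge\delta(E_n\wedge1).
$$
To absorb $\mathcal R_n$ and obtain (15), use $q_n^2\le E_n\wedge1$, the bound $|g_n|\le\min(\omega_nE_n,C\bar r)$, and Young's inequality for $|q_n|r_n$. $\square$

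### A.3 Motion along the tie

The matrix $\Lambda=SM^{-1}$ is diagonalizable with positive eigenvalues. Let $\lambda_1$ be the smallest, so that $S>\frac\rho2M$ is equivalent to $\lambda_1>\rho/2$. Define
$$
t_n=B^\top[N_n^\top f_\circ-cq_ne_n]=O(r_n),\qquad z_n=B^\top K^{-1}\vartheta_n-\omega_nt_n .
$$

**Lemma A.3.**
$$\Delta t_n=\gamma_n\big[-t_n+B^\top\partial\bar F(\theta^\circ+\vartheta_n)^\top f_\circ+\mathsf m_{n+1}+O(\mathcal R_n)\big],\tag{16a}$$
$$\vartheta_n=BM^{-1}z_n+O(|g_n|+r_n^2+\omega_n\|t_n\|),\tag{16b}$$
$$\Delta z_n=\alpha_n\big[-\Lambda z_n+q_nV_0(q_n)B^\top A_\circ^\top\bar w+\mathsf m_{n+1}+O(\mathcal R_n+\omega_n\|t_n\|)\big].\tag{16c}$$

*Proof.* Equation (16a) follows from (11a), (11b) and $B^\top e_n=O(r_n)$, since the two terms $cs_nB^\top e_n$ cancel. For (16b), use $e^\top\vartheta_n=g_n+O(r_n^2)$ and the identity
$$
I=BM^{-1}B^\top K^{-1}+\frac{Kee^\top}{e^\top Ke}.
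$$

Multiply $\varepsilon D_n+\hat A_n^\top[\hat A_nD_n+\bar f(\theta_n)]=0$ by $B^\top$. We have $\hat A_nB=A_\circ B+N_nB+O(\gamma_n)$ and $-e^\top D_n=V_0(q_n)+O(r_n+\gamma_n)$. Hence
$$
B^\top K^{-1}D_n=q_nV_0(q_n)B^\top A_\circ^\top\bar w-B^\top A_\circ^\top\bar F(\theta^\circ+\vartheta_n)-t_n+O(\mathcal R_n).
$$
In $\Delta z_n$, the term $t_n$ cancels against (16a). The remaining terms that involve $\bar F$ combine to
$$
-B^\top\nabla^2\big(\tfrac12\|\bar F\|^2\big)(\theta^\circ)\,\vartheta_n+O(r_n^2).
$$
Substituting (16b) gives (16c). $\square$

## B Proof of Theorem 2.2 (i)

This appendix uses finitely many bounded martingale difference sequences, each set to zero for $n\ge\tau$. Let $\mathcal G_m$ be the event that all of them satisfy
$$
\Big\|\sum_{k=n}^{n'-1}\mathsf m_{k+1}\Big\|\le\sqrt{n'-n}\,\log n'\qquad\text{for all }m\le n<n' . \tag{17}
$$
Azuma's inequality and a union bound give $\mathsf P(\mathcal G_m\mid\mathcal F_m)\ge1-m^{-2}$ for large $m$. We work on $\mathcal G_m$.

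A *window* is an interval $[n,n')\subset[m,\tau)$ of length at most $2/\gamma_n$. Within a window the step-sizes vary by a factor $1+o(1)$.

### B.1 Time spent near the tie

**Lemma B.1.** *Over any window starting at $n$,*
$$
\sum I_k=\tilde O(\gamma_n^{-2/3}),\qquad\sum v_k^2I_k=\tilde O(1).
$$

*Proof.* Cut the window into successive blocks. A block starting at $j$ has *speed* $\bar v=\max(|v_j|,\gamma_n^{1/3})$ and length $\lfloor\delta\bar v/\gamma_n\rfloor$, with the last block truncated. Choose $\delta$ so that $v_k$ changes by at most $\bar v/2$ within a block.

We claim that each block contains $\tilde O(1/\bar v)$ times with $I_k=1$. There are $O(\gamma_n^{-1/3})$ blocks and their speeds sum to $O(1)$, so the claim implies both bounds.

Let $k_1\le k_2$ be the first and last such times in the block. Then $k_2-k_1=\tilde O(\bar v^{-2})$. If $\bar v=\gamma_n^{1/3}$, this follows from the block length. Otherwise the drift in (11c) has a fixed sign, and (17) gives
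$$
\tfrac14\bar v(k_2-k_1)\le2C_0+\sqrt{k_2-k_1}\,\log k_2 .
$$
This proves the claim when $\bar v\ge\delta_1$, for any fixed $\delta_1>0$.

If $\bar v<\delta_1$, then $q_k=O(\delta_1+\bar r)$ on the block by (12). Take $\Psi$ with $\Psi'(y)=R\arctan(y/R)$, so that $\Psi''>0$ and $|\Psi'''|\le\Psi''/R$. By (11c) and (11d),
$$
\begin{aligned}
\Delta\big[\Psi(y_k)+\tfrac12\Psi''(y_k)\chi_k\big]
={}&\tfrac12\Psi''(y_k)\big[\sigma^2+O(R^{-1}+\delta_1+\bar r)\big]\\
&+\Psi'(y_k)[-v_k+O(\gamma_k)]+\mathsf m_{k+1}.
\end{aligned}
$$
Fix $R$ large and $\delta_1$ small, so that the first bracket on the right exceeds $\sigma^2/2$ for all small $\bar r$. Summing over $[k_1,k_2)$ gives
$$
\sum I_k\le C\big[1+\bar v(k_2-k_1)+\sqrt{k_2-k_1}\log n\big]=\tilde O(1/\bar v).\qquad\square
$$

### B.2 Stability

We record two summation rules. Let $\pi_n=n^{-\lambda}(R+\log^Ln)$ with $R\ge0$. Call an input *$\pi$-bounded* if the sum of its norms over each window $[n,n')$ is $O(\pi_n/\gamma_n)$.

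**(F)** In the recursion $\Delta Z_n=\gamma_n[-Z_n+\text{input}]$, a $\pi$-bounded input contributes $O(\pi_n)$ to $Z_n$. A martingale input contributes $\tilde O(\gamma_n^{1/2})$.

**(S)** Let $\lambda<\lambda'<\min(\lambda_1,\frac12)$, and put $\mathcal K_n[Z]=n^{-\lambda'}\sum_{k=m}^{n-1}k^{\lambda'-1}Z_k$. In $\mathcal K_n$, and in the recursion $\Delta Z_n=\alpha_n[-\Lambda Z_n+\text{input}]$, a $\pi$-bounded input contributes $O(\pi_n)$. A martingale input contributes $O(n^{-\lambda'})$.

Both follow from (17) and summation by parts. In (F), the weights are monotone and decay geometrically over earlier windows. In (S), the weights in an eigenbasis are monotone and $O(n^{-\lambda'}k^{\lambda'-1})$, and the martingale is summed over dyadic intervals. In both recursions the initial condition contributes $O((m/n)^\lambda\|Z_m\|)$.

**Lemma B.2.** *Let $\lambda=\min(\rho/3,2\lambda_1/3)$. If $\bar r$ is small, $r_m/\bar r$ is small, and $m$ is large, then $\tau=\infty$. Moreover, for some $L$,*
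$$
r_n\le C\pi_n,\qquad\pi_n:=n^{-\lambda}(m^\lambda r_m+\log^Ln).
$$

*Proof.* By Lemma B.1, we can choose $L$ so that $I_n$ is $\pi$-bounded. Take $\lambda'=5\lambda/4$. For finite $n\le\tau$, put
$$
\Theta_n=\max_{m\le k\le n}r_k/\pi_k,\qquad\pi_n^*=[1+(\bar r+\omega_m)\Theta_n]\pi_n .
$$
Multiply (15) by the decreasing weight $k^{\lambda'-1}$ and sum by parts. Only the lower bound in (14) is needed. It gives $\alpha_kJ_k\ge\delta|g_k|-C\omega_kr_k^2$, while $\alpha_mJ_m=W(g_m)\le Cr_m$. Therefore
$$
|g_n|+\mathcal K_n[E\wedge1]\le C\Big\{(m/n)^{\lambda'}r_m+r_n^2+\mathcal K_n[I+r^2+\gamma]+|\mathcal K_n[\mathsf m]|\Big\}\le C\pi_n^* .
$$
Now $q_k^2+\mathcal R_k\le C(E_k\wedge1+I_k+r_k^2+\gamma_k)$. Rule (S) applied to (16c) gives $\|z_n\|\le C\pi_n^*$. Then (16b) gives $\|\vartheta_n\|\le C\pi^*_n$, and (F) applied to (11b) gives $\|N_n\|\le C\pi_n^*$.

Thus $\Theta_n\le C[1+(\bar r+\omega_m)\Theta_n]$, and so $\Theta_n\le2C$ when $\bar r$ and $\omega_m$ are small. Finally, $\sup_n\pi_n\le r_m+o(1)$ as $m\to\infty$. Hence $r_n\le\bar r$ for all $n\le\tau$, which forces $\tau=\infty$. $\square$

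From here on $m$ is fixed, and constants may depend on it.

### B.3 Size of the oscillation

**Lemma B.3.** $E_n=\tilde O(n^{-2\lambda}+\gamma_n^{1/2})$.

*Proof.* Put $\mathcal J_n=\gamma_nJ_n$ and $\xi_n=(n^{-2\lambda}+\gamma_n^{1/2})\log^{L'}n$, with $L'$ large. Since $\gamma_n$ decreases, (14) shows that $\Delta\mathcal J_n/\gamma_n$ also obeys the bound (15).

Consider the window from a large $n$ to $n'=n+\lceil1/\gamma_n\rceil$. Let $[j,j')$ be a subinterval on which $\mathcal J_k\ge\xi_n$. On it $r_k^2=o(\xi_n)$, so $E_k\ge\delta\mathcal J_k$. If also $I_k=1$, then $q_k^2\ge\delta\xi_n$, and hence $v_k^2\ge\delta\xi_n$ by (12). Lemma B.1 gives
$$
\gamma_n\sum_{j\le k<j'}I_k=\tilde O(\gamma_n/\xi_n)=o(\xi_n).
$$
With (17), this yields
$$
\mathcal J_{j'}-\mathcal J_j\le-\delta\gamma_n\sum_{j\le k<j'}(\mathcal J_k\wedge1)+o(\xi_n).
$$
A single upward step of $\mathcal J$ is $O(\gamma_n)$. Thus $\mathcal J_k\le\max(\mathcal J_n,\xi_n)+o(\xi_n)$ throughout the window.

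Suppose that $\mathcal J_{n'}>2\xi_n$. Considering the last time below $\xi_n$ shows that there is no such time in the window. The display then gives $\mathcal J_k\ge\frac12\mathcal J_{n'}$ throughout. So in every window,
$$
\mathcal J_{n'}\le2\xi_n\qquad\text{or}\qquad\mathcal J_{n'}+\delta(\mathcal J_{n'}\wedge1)\le\mathcal J_n .
$$
Along successive windows, $\mathcal J$ therefore falls below $1$, and thereafter $\mathcal J_{n'}\le\max\{2\xi_n,\mathcal J_n/(1+\delta)\}$. Since $\xi_{n'}/\xi_n\to1$, we get $\mathcal J_n=O(\xi_n)$. Now apply (14). $\square$

Lemmas B.2 and B.3 give $r_n\to0$ and $q_n\to0$ on $\mathcal G_m$, provided that $(\theta_m,\hat A_m)$ lies in a small fixed neighborhood $\mathcal O$. This proves the probability bound in Theorem 2.2 (i).

By the Borel–Cantelli lemma, the events $\{(\theta_m,\hat A_m)\in\mathcal O\}\setminus\mathcal G_m$ occur finitely often. So, almost surely on $\Omega_\circ$, the lemmas apply for some $m$. This completes (i), and it suffices to prove (ii) and (iii) on each $\mathcal G_m$. $\square$

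## C Proof of Theorem 2.2 (ii) and (iii)

Now $\lambda_1>\rho/2$, so $\lambda=\rho/3$ in Lemma B.2. Appendix B gives
$$
\begin{gathered}
r_n=\tilde O(\gamma_n^{1/3}),\qquad q_n=\tilde O(\gamma_n^{1/4}),\qquad y_n=\tilde O(\gamma_n^{-1/2}),\qquad g_n=\tilde O(\omega_n\gamma_n^{1/2}),\\
\gamma_n^{-1/2}\mathcal R_n=\tilde O(\gamma_n^{1/12}+\omega_n+\gamma_n^{-1/4}I_n).
\end{gathered}\tag{18}
$$
Redefine $Y_n=\gamma_n^{1/2}y_n$ and $P_n=\gamma_n^{-1/4}q_n$. By (18), these differ by $o(1)$ from the variables in the theorem, and the first assertion of (ii) holds. With $\mathsf H(Y,P)=W(Y)+\frac12aP^2$,
$$
H_n:=\gamma_n^{1/2}h_n=\mathsf H(Y_n,P_n)+\tilde O(\gamma_n^{1/12}).
$$
All of $Y_n$, $P_n$ and $H_n$ are $\tilde O(1)$.

### C.1 Averaged identities

Write $Z_n\approx Z_n'$ if $n^{-1}\sum_{k\le n}(Z_k-Z_k')\to0$. The following sequences are $\approx0$.

- Those that are $\tilde O(n^{-\delta}+\gamma_n^{-1/4}I_n)$, by Lemma B.1.
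- Those of the form $\gamma_n^{-\mu}\Delta Z_n$ with $0\le\mu\le1$ and $Z_n=\tilde O(1)$, by summation by parts.
- Martingale differences whose conditional variances $\varsigma_n^2$ are $\tilde O(1/\gamma_n)$. Indeed, a martingale divided by $n$ tends to zero almost surely on $\{\sum\varsigma_n^2/n^2<\infty\}$ [8, Theorem 2.18].

A *test function* is smooth, and it and its derivatives have polynomial growth.

**Lemma C.1.** *For test functions $\Psi(Y,P)$ and $k(H)$,*
$$s_n\Psi_P(Y_n,P_n)-aP_n\Psi_Y(Y_n,P_n)\approx0,\tag{19}$$
$$k(H_n)\big[\gamma_n^{-1/2}\ell_n-aP_n^2\big]+\tfrac12\sigma^2s_n^2k'(H_n)\approx0.\tag{20}$$

*Proof.* By (11c), (12) and (18),
$$
\Delta Y_n=\gamma_n^{1/2}\eta_{n+1}-\gamma_n^{3/4}aP_n+\tilde O(\gamma_n^{5/6}),\qquad\Delta P_n=\gamma_n^{3/4}s_n+\tilde O(\gamma_n).
$$
Expanding $\gamma_n^{-3/4}\Delta\Psi(Y_n,P_n)\approx0$ gives (19).

By (13) and (18),
$$
\begin{aligned}
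\gamma_n^{-1}\Delta H_n&=\gamma_n^{-1/2}(\ell_n+\mathsf m_{n+1})-aP_n^2+\tilde O(n^{-\delta}+\gamma_n^{-1/4}I_n),\\
\gamma_n^{-1}(\Delta H_n)^2&=s_n^2\eta_{n+1}^2+\tilde O(I_n+\gamma_n^{1/4}).
\end{aligned}
$$
Expand a primitive of $k$ along $H_n$ to second order, and divide by $\gamma_n$. The increments of $s_n^2k'(H_n)$ are $\tilde O(I_n+\gamma_n^{1/2})$. So (11d) and summation by parts allow $\eta_{n+1}^2$ to be replaced by $\sigma^2$, which gives (20). $\square$

### C.2 The local time term

**Lemma C.2.** *Let $k$ be a test function that vanishes on $(-\infty,H_0]$ for some $H_0>0$, and put $\varphi(P)=k(aP^2/2)/(aP)$. Then*
$$
k(H_n)\gamma_n^{-1/2}\ell_n\approx\tfrac12\sigma^2s_n^2\varphi'(P_n).
$$

*Proof.* By (20) with $k\equiv1$, the running means of the non-negative sequence $\gamma_n^{-1/2}\ell_n$ are $\tilde O(1)$. When $\ell_n\neq0$, we have $H_n=\frac12aP_n^2+\tilde O(\gamma_n^{1/12})$. We may therefore replace $k(H_n)$ by $aP_n\varphi(P_n)$.

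*A thin layer.* Choose $P_0>0$ so that $\varphi=0$ on $[-2P_0,2P_0]$, and let
$$
L_n=\mathbb 1\{|P_n|\ge P_0,\ |y_n|\le\gamma_n^{-1/4}\log^2n\}.
$$
Consider a block of $\lfloor\delta\gamma_n^{-3/4}\rfloor$ steps that contains a time with $L_k=1$. On this block $v_k$ has a fixed sign, and $|v_k|\ge\delta\gamma_n^{1/4}$. By (11c) and (17), any two times in the block with $L_k=1$ are $\tilde O(\gamma_n^{-1/2})$ apart. The frequency of the layer is thus $\tilde O(\gamma_n^{1/4})$, and any sequence that is $\tilde O(\gamma_n^{-1/6}L_n)$ is $\approx0$.

*A corrector.* With $\iota=2a/\sigma^2$, define
$$
U(y,q)=\begin{cases}\min(1,\exp(\iota qy))-p,&q>0,\\[2pt] 1-p-\min(1,\exp(\iota qy)),&q<0.\end{cases}
$$
Away from $y=0$ it solves $\frac12\sigma^2U_{yy}=aqU_y$. The function $U+\iota qW$ is $C^1$ in $y$, with second derivative $O(q^2)$. Derivatives at $y=0$ are taken from the left. Set
$$
Z_n=\varphi(P_n)\big[U(y_n,q_n)+\tfrac12U_{yy}(y_n,q_n)\chi_n\big].
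$$
If $|P_n|<P_0$ and $n$ is large, then $Z_n=Z_{n+1}=0$. Otherwise, up to terms smaller than every power of $1/n$,
$$
U=s_n+O(L_n),\qquad U_y=\tilde O(\gamma_n^{1/4}L_n),\qquad U_{yy}=\tilde O(\gamma_n^{1/2}L_n),\qquad U_q=\tilde O(\gamma_n^{-1/4}L_n).
$$

First update $y_n$ with $q_n$ fixed. The increment of $U$ is
$$
-\iota q_n\ell_n+U_y\Delta y_n+\tfrac12U_{yy}(\Delta y_n)^2+\tilde O(\gamma_n^{1/2}I_n+\gamma_n^{3/4}L_n).
$$
Insert $\Delta y_n=-aq_n+\eta_{n+1}+\tilde O(\gamma_n^{1/3})$ and (11d). The equation for $U$ cancels the drift, and leaves
$$
-\iota q_n\ell_n+U_y\eta_{n+1}+\tfrac12U_{yy}(\mathsf m_{n+1}-\Delta\chi_n)+\tilde O(\gamma_n^{1/2}I_n+\gamma_n^{7/12}L_n).
$$
The second term of $Z_n$ cancels the term in $\Delta\chi_n$, because $\Delta(\varphi U_{yy})=\tilde O(\gamma_n^{1/2}I_n+\gamma_n^{3/4}L_n)$.

Next update $q_n$ and $P_n$. This changes $\varphi U$ by $\gamma_n^{3/4}[s_n^2\varphi'(P_n)+\tilde O(L_n+\gamma_n^{1/4})]$.

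After division by $\gamma_n^{3/4}$, all error and martingale terms are $\approx0$. Hence
$$
0\approx\gamma_n^{-3/4}\Delta Z_n\approx s_n^2\varphi'(P_n)-\iota P_n\varphi(P_n)\gamma_n^{-1/2}\ell_n .\qquad\square
$$

### C.3 Identification of the limit

For $k$ as in Lemma C.2, identity (20) becomes
$$
\tfrac12\sigma^2s_n^2\big[k'(H_n)+\varphi'(P_n)\big]\approx aP_n^2k(H_n). \tag{21}
$$

*Tightness.* Take $k\ge0$ with $k(H)=H$ for $H\ge1$. The left side of (21) is bounded, so the running means of $P_n^4$ are bounded. Taking $\Psi=YP$ in (19) gives $W(Y_n)\approx aP_n^2$. Thus the empirical laws of $(Y_n,P_n,s_n)$ are tight, and $P^2$ is uniformly integrable under them. Let $\mu$ be a limit point. Under $\mu$, we have $s=W'(Y)$ on $\{Y\ne0\}$.

*No mass on $Y=0$.* In (19) take $\Psi=\delta k_1(Y/\delta)k_2(P)$, where $k_1,k_2$ have compact support and $k_1'(0)=1$. Letting $\delta\downarrow0$ gives $\int_{\{Y=0\}}Pk_2(P)\,d\mu=0$. Hence $\mu\{Y=0,P\ne0\}=0$.

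In (20) take $k(H)=\delta[1+\tanh(H/\delta)]$, and discard the non-negative local time term. This gives
$$
\tfrac12\sigma^2\min(p,1-p)^2\,\mu\{\mathsf H=0\}\le2\delta a\int P^2d\mu .
$$
So there is no atom at the origin either.

*Uniform phase.* Consider the flow $\dot Y=-aP$, $\dot P=W'(Y)$, and let $P_H=\sqrt{2H/a}$. On the level set $\mathsf H=H$, the coordinate $P$ rises from $-P_H$ to $P_H$ at speed $1-p$, and returns at speed $p$. Let $\upsilon\in\mathbb R/\mathbb Z$ be the elapsed fraction of the period.

For an integer $j\ne0$ and $k_1\in C_c^\infty(0,\infty)$, the function $k_1(\mathsf H)\exp(2\pi ij\upsilon)$ is Lipschitz, and smooth off the $\mu$-null line $Y=0$. By mollification, the identity $\int(s\Psi_P-aP\Psi_Y)\,d\mu=0$ applies to it. Its derivative along the flow is the function itself times $2\pi ij$ divided by the period.

As $k_1$ is arbitrary, all non-trivial Fourier coefficients of $\upsilon$ given $\mathsf H$ vanish. So $\upsilon$ is conditionally uniform. Equivalently, given $\mathsf H=H$, the variable $P$ is uniform on $[-P_H,P_H]$ and independent of $s$, and $s=1-p$ with probability $p$.

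*Law of the energy.* It follows that
$$
\mathsf E_\mu[s^2\mid H]=\nu,\qquad\mathsf E_\mu[aP^2\mid H]=\tfrac23H,\qquad\mathsf E_\mu[s^2\varphi'(P)\mid H]=\frac{\nu k(H)}{2H}.
$$
By (21), the law $\mu_H$ of $\mathsf H$ satisfies
$$
\int\Big\{\frac{\sigma^2\nu}2\Big[k'(H)+\frac{k(H)}{2H}\Big]-\frac23Hk(H)\Big\}\,\mu_H(dH)=0,\qquad k\in C_c^\infty(0,\infty).
$$
This is a first-order linear equation in the sense of distributions. Its only probability solution on $(0,\infty)$ has density proportional to $H^{1/2}\exp(-2H^2/(3\sigma^2\nu))$.

Lebesgue measure $dY\,dP$ equals the period times $dH\,d\upsilon$, and the period is proportional to $H^{1/2}$. Therefore the $(Y,P)$ marginal of every limit point has density (6), which proves (ii). Uniform integrability also gives
$$
aP_n^2\approx\frac23\int H\,\mu_H(dH)=\kappa . \tag{22}
$$

### C.4 The bias

We first show that $t_n=\tilde O(\gamma_n^{1/2})$. Suppose that $\vartheta_n=\tilde O(n^{-\lambda})$ for some $\lambda\le\rho/2$, as holds for $\lambda=\rho/3$. The second term in the bracket of (16a) is $O(\|\vartheta_n\|)$. So (F), (18) and Lemma B.1 give $t_n=\tilde O(n^{-\lambda})$.

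Now apply (S) to (16c), with $\rho/2<\lambda'<\min(\lambda_1,\frac12)$, and use (16b). The exponent for $\vartheta_n$ improves to $\min(\lambda+1-\rho,\rho/2)$. Finitely many repetitions reach $\rho/2$.

By (16c), (18) and (22),
$$
\Delta z_n=\alpha_n\big[-\Lambda z_n+n^{-\rho/2}R_n\big],\qquad R_n\approx\kappa B^\top A_\circ^\top\bar w .
$$
Work in an eigendirection of $\Lambda$ with eigenvalue $\lambda_i>\rho/2$. Then $n^{\rho/2}z_n=o(1)+\sum_{k=m}^{n-1}\varpi_{n,k}R_k$, where
$$
\varpi_{n,k}=n^{\rho/2}k^{-1-\rho/2}\prod_{k<j<n}(1-\lambda_i/j).
$$
These weights tend to zero for fixed $k$, and their sum tends to $(\lambda_i-\rho/2)^{-1}$. They also satisfy $|\varpi_{n,k+1}-\varpi_{n,k}|\le C\varpi_{n,k}/k$ and $\varpi_{n,n-1}=O(1/n)$. Summation by parts therefore turns convergence of the running means of $R_k$ into
$$
n^{\rho/2}z_n\to\kappa\big(\Lambda-\tfrac\rho2I\big)^{-1}B^\top A_\circ^\top\bar w .
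$$
Finally, (16b) and (18) give $\theta_n-\theta^\circ=BM^{-1}z_n+o(n^{-\rho/2})$. Since $M^{-1}(\Lambda-\frac\rho2I)^{-1}=(S-\frac\rho2M)^{-1}$, this proves (7). $\square$

## D Proof of Proposition 2.3

Let $\phi_n$ be the greedy policy at time $n$. The matrices $\hat A_n$ are bounded. Because the data are i.i.d.,
$$
\begin{aligned}
\Delta\hat A_n&=\gamma_{n+1}[A_{\phi_n}-\hat A_n+\mathsf m_{n+1}],\\
\Delta\theta_n&=\alpha_n\big[G(\hat A_n)\bar f(\theta_n)+(1+\|\theta_n\|)(\mathsf m_{n+1}+O(\gamma_n))\big].
\end{aligned}
$$
Almost surely, both martingale differences satisfy (17) for some $m$. Define
$$
\mathcal T(A,f)=\max_v\big\{-f^\top Av-\tfrac12\|Av\|^2-\tfrac\varepsilon2\|v\|^2\big\},\qquad\mathcal L_n=\tfrac12\|\bar f(\theta_n)\|^2+\omega_n\mathcal T(\hat A_n,\bar f(\theta_n)).
$$
The maximum is attained at $v=G(A)f$, and $\mathcal L_n\ge0$.

Let $n_{j+1}=n_j+\lceil1/\gamma_{n_j}\rceil$ and $R_j=1+\|\theta_{n_j}\|$. Since $\sum_j\omega_{n_j}=\infty$,
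$$
\limsup_{j\to\infty}\frac{\mathcal L_{n_{j+1}}-\mathcal L_{n_j}}{\omega_{n_j}R_j^2}\ge0. \tag{23}
$$
Take a subsequence that attains this upper limit, and rescale each window to $t\in[0,1]$. By compactness, along a further subsequence:

- $\theta_{n_j}/R_j\to\theta'$ and $\bar f(\theta_{n_j})/R_j\to f'$;
- $\hat A_n\to\hat A(t)$ and $[\bar f(\theta_n)-\bar f(\theta_{n_j})]/(\omega_{n_j}R_j)\to Z(t)$ uniformly, with Lipschitz limits;
- $\mathbb 1\{\phi_n=\phi\}\to\pi_\phi(t)$ weakly, for each $\phi$.

Put $A(t)=\sum_\phi\pi_\phi(t)A_\phi$ and $v(t)=G(\hat A(t))f'$. By (17), $\frac d{dt}\hat A=A-\hat A$, and $(\theta_n-\theta_{n_j})/(\omega_{n_j}R_j)\to\int_0^tv$.

We claim that $\dot Z=Av$ almost everywhere. The argument follows the chain rule in [1, Lemma C.2]. The scaled gaps
$$
\big[\max_uQ^{\theta_n}(x,u)-Q^{\theta_n}(x,\phi(x))\big]/(\omega_{n_j}R_j)
$$
are non-negative and equi-Lipschitz in $t$. Along a subsequence, each tends uniformly either to infinity or to a Lipschitz function. At almost every $t$ with $\pi_\phi(t)>0$, the limiting gaps for $\phi$ vanish, and so have zero derivative. There $\dot Z=A_\phi v$, which proves the claim.

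The envelope theorem and the identity $\hat A^\top(f'+\hat Av)=-\varepsilon v$ give
$$
\frac d{dt}\mathcal T(\hat A,f')=-(f'+\hat Av)^\top(A-\hat A)v=-f'^\top Av-(\hat Av)^\top Av-\varepsilon\|v\|^2 .
$$
Adding $f'^\top\dot Z$, we find that the limit in (23) equals
$$
-\int_0^1\big[\varepsilon\|v\|^2+(\hat Av)^\top Av\big]\,dt .
$$
Both $A(t)$ and $\hat A(t)$ lie in the convex hull of the $A_\phi$. So (9) and (23) force $v\equiv0$, and hence $\hat A(0)^\top f'=0$.

Over any fixed number of windows preceding $n_j$, we have $\theta_n/R_j\to\theta'$. For large $j$, the policies used there are therefore greedy at $\theta'$. The weight of earlier windows in $\hat A_{n_j}$ decays geometrically, so $\hat A(0)\in\mathcal A(\theta')$.

Suppose that $R_j\to\infty$. Then $\|\theta'\|=1$ and $f'=\hat A(0)\theta'$, so $\|f'\|^2=\theta'^\top\hat A(0)^\top f'=0$. This makes $\bar f$ constant on the ray through $\theta'$, contrary to coercivity. Thus a subsequence of $\theta_{n_j}$ converges to some $\theta$, which is a positive multiple of $\theta'$. The pair $(\theta,\hat A(0))$ is a stationary limit point. $\square$
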